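\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Supp}{Supp}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title[Filling a square with the least oscillation]{Filling a square with the least oscillation at a given scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimize the oscillation $\omega_\delta(T)=\sup_{|t-t'|<\delta}|T(t)-T(t')|$ among the maps sending the Lebesgue measure of the unit segment onto that of the unit square. For every small $\delta$ the minimum is attained and is exactly $\sqrt{8\delta/\pi}$. The same holds for every strictly convex norm which is symmetric about the axes, with the area of the unit ball in place of $\pi$. The proof shows that the corners of the square are the only obstruction.
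\end{abstract}

\maketitle

\noindent{\bf MSC 2020} Primary: 49Q22, Secondary: 52A40, 28A75

\noindent{\bf Keywords:} optimal transportation, modulus of continuity, space-filling curves, locality

\tableofcontents

\section{Introduction and motivations}

A transport map is usually judged by how far it moves the mass. Motivated by a question of privacy in location services, Lesesvre, Pegon and Santambrogio \cite{LPS} judged it by how far it separates neighbors: given two probabilities $\mu,\nu$ and a threshold $\delta$, they minimize
$$\omega_\delta(T)=\sup_{|t-t'|<\delta}|T(t)-T(t')|$$
under the constraint $T_\#\mu=\nu$. When both measures live on the line and $\mu$ is atomless, they prove that an optimal map exists, and they show that it may have to be non-monotone.

A distinctive feature of this cost is that it sees a single scale. It therefore remains meaningful when the target has a larger dimension than the source, although no Lipschitz transport is then available. This suggests a very concrete question: \emph{what is the least oscillation with which a segment can be spread uniformly over a square?} One may think of storing an image on a tape, in such a way that every stretch of tape of a given length describes a region of small diameter.

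The corresponding question for all scales at once is classical in the theory of space-filling curves (see \cite{GL,HW}). There one minimizes the square-to-linear ratio $\sup_\delta\omega_\delta(T)^2/\delta$. It equals $6$ for Hilbert's curve \cite{Bau} and $4$ for Sierpi\'nski's curve, whose discrete form is the H-indexing of Niedermeier, Reinhardt and Sanders \cite{NRS}. These authors proved that it is always at least $7/2$, a bound raised to $29/8$ by Shchepin and Mychka \cite{SM}. For the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms the construction of \cite{NRS} gives $\omega_\delta^2\le 8\delta$, $4\delta$ and $4\delta$ respectively. We know of no earlier study of the best constant at a prescribed scale.

It turns out that this problem can be solved exactly. For every small $\delta$,
$$\min_T\ \omega_\delta(T)=\sqrt{\frac{8\delta}{\pi}},$$
and $8/\pi\approx2.546$ is well below what any curve can achieve at all scales. More generally, for a norm which is symmetric about both axes, the sharp asymptotic constant depends only on the area of the unit ball $B$: it is $8/|B|$. The three constants above thus become $4$, $8/\pi$ and $2$.

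The lower bound is simple and, like those of \cite{GL,NRS}, it starts from the times at which the corners are visited. Everything visited less than $\delta$ before or after a corner must fit into a quarter of a ball. The real question is whether this local bound can be reached. Equality leaves no room: the quarter of a ball has to be filled completely, in one go. If the square is covered row by row, each U-turn has two such corners, whose quarters of a ball overlap. We show that these requirements are compatible, by moving a curved front through the turn. This yields a transport plan, in which each instant is spread over a curve. We then prove that almost every point has some slack, which allows us to replace the plan by a map at no cost.

We proceed as follows. Section 2 sets the problem and proves the lower bound, directly for its Kantorovich relaxation. Section 3 builds the optimal plan and then the optimal map. Section 4 gives an example on the torus, where there is no corner and where, unexpectedly, sweeping straight rows is not optimal. Section 5 deals with continuous curves, finite grids and cubes of higher dimension.

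\section{The problem and a lower bound for its Kantorovich formulation}

We write $|A|$ for the Lebesgue measure of a set $A$. Let $m\ge2$ and let $\norm\cdot$ be a norm on $\R^m$, with closed unit ball $B$. We always assume it to be \textbf{unconditional}, that is, invariant under changes of sign of the coordinates. It is then nondecreasing in the absolute value of each coordinate. A \textbf{transport map} is a Borel map $T:[0,1]\to[0,1]^m$ sending Lebesgue measure to Lebesgue measure, and we set
$$\omega_\delta(T)=\sup_{|t-t'|<\delta}\norm{T(t)-T(t')},\qquad K_\delta=\inf_T\omega_\delta(T).$$
Clearly $K_\delta$ is nondecreasing in $\delta$.

\subsection{Transport plans}

Following \cite{LPS}, a probability $\gamma$ on $[0,1]\times[0,1]^m$ with Lebesgue marginals is given the cost
$$\omega^K_\delta(\gamma)=\sup\{\norm{z-z'}:(t,z),(t',z')\in\Supp\gamma,\ |t-t'|<\delta\}.$$
The plan induced by a map $T$ is supported in the closure of its graph. Since the constraint on $|t-t'|$ is strict, its cost is at most $\omega_\delta(T)$.

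\subsection{The obstruction at the corners}

\begin{prop}\label{prop:lower}
Let $\kappa$ be the least norm of a vector of the canonical basis. Every plan $\gamma$ satisfies
$$\omega_\delta^K(\gamma)\ge\min\Big\{\kappa,\ \big(2^{m+1}\delta/|B|\big)^{1/m}\Big\}.$$
\end{prop}

\begin{proof}
Suppose that $K=\omega^K_\delta(\gamma)<\kappa$. For each corner $c$ of the cube choose $t_c$ with $(t_c,c)\in\Supp\gamma$. Distinct corners are at distance at least $\kappa$, so these times are at least $\delta$ apart. Take a corner $c$ which is neither the first nor the last. Then $(t_c-\delta,t_c+\delta)\subset[0,1]$, and all the mass of this interval is sent into $(c+KB)\cap[0,1]^m$. Hence $2\delta\le2^{-m}K^m|B|$.
\end{proof}

\section{Construction of an optimal transport map}

Here is our main result.

\begin{thm}\label{thm:main}
Let $\norm\cdot$ be an unconditional norm on $\R^2$. If it is strictly convex, there is $\delta_0>0$ such that, for all $\delta\le\delta_0$, an optimal transport map exists and
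$$K_\delta=\min_\gamma\omega^K_\delta(\gamma)=\sqrt{\frac{8\delta}{|B|}}.$$
Without strict convexity, one still has $K_\delta^2/\delta\to8/|B|$ as $\delta\to0$.
\end{thm}

\subsection{Preliminary definitions}

We describe plans through moving fronts, time being measured by the volume covered.

\begin{defn}
A \textbf{sweep} $\Gamma$ of a box $R\subset\R^m$ consists of \textbf{break times} $0=t_0<\dots<t_M=|R|$ and of continuous maps $\Phi_i:[t_{i-1},t_i]\times[0,1]^{m-1}\to R$. The \textbf{front} at time $t$ is the set $\Gamma_t=\Phi_i(t,[0,1]^{m-1})$. We require its two definitions to agree at each interior break time, and $|\bigcup_{t\in I}\Gamma_t|=|I|$ for every interval $I\subset[0,|R|]$. The sweep is \textbf{affine} if every $\Phi_i$ is affine in $t$. We set
$$\omega_\theta(\Gamma)=\max\{\norm{z-z'}:z\in\Gamma_t,\ z'\in\Gamma_{t'},\ |t-t'|\le\theta\}.$$
\end{defn}

The regions swept before and after a given time meet in a negligible set. Using this for rational times, we see that almost every $z\in R$ lies on exactly one front. We call its time $\mathsf t(z)$; the map $\mathsf t$ preserves the measure.

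Every sweep of the unit cube satisfies
\begin{equation}\label{eq:approx}
K_\delta\le\omega_\delta(\Gamma).
\end{equation}
Indeed, cut $[0,1]$ into intervals shorter than $\ve$ and send each of them, by any measure-preserving Borel map, into the region swept during it. The resulting map has cost at most $\omega_{\delta+2\ve}(\Gamma)$, which tends to $\omega_\delta(\Gamma)$ by compactness.

\begin{lem}\label{lem:slide}
For an affine sweep, the maximum defining $\omega_\theta(\Gamma)$ is attained by a pair for which $t$ or $t'$ is a break time.
\end{lem}

\begin{proof}
Take a maximizing pair $z=\Phi_i(t,\sigma)$, $z'=\Phi_j(t',\sigma')$ where neither time is a break time. We \textbf{slide} it, which means that we replace $(t,t')$ by $(t+s,t'+s)$ and keep $\sigma,\sigma'$. Until a break time is met, the distance is a convex function of $s$. It is thus nondecreasing in one of the two directions.
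\end{proof}

For the rest of the construction, $m=2$ and the norm is strictly convex. We call it \textbf{normalized} if $P=(1,1)$ lies on $\partial B$. In that case the quarter of a ball $Q=B\cap[0,\infty)^2$ is the union of the unit square and of two caps
$$\{0\le y\le1,\ 1\le x\le1+u(y)\},\qquad\{0\le x\le1,\ 1\le y\le1+v(x)\}.$$
The functions $u,v$ are continuous, strictly concave and decreasing on $[0,1]$, and vanish at $1$. For $|y|\le1$ we have
\begin{equation}\label{eq:ball}
\norm{(x,y)}\le1\iff|x|\le1+u(|y|),
\end{equation}
and the same equivalence with strict inequalities. A bar will denote the integral over $[0,1]$. We put
$$\theta=\frac{|Q|}2=\frac{1+\bar u+\bar v}2,\qquad\tau=\theta-2\bar v,\qquad\zeta=\frac{\bar u-\bar v}2,\qquad p=1-v(0),$$
$$O=(0,0),\qquad Z=(\tfrac12+\zeta,\tfrac12-\zeta),\qquad E=(0,p).$$
The point $Z$ is chosen so that the broken line $OZP$ cuts $Q$ into two parts of area $\theta$. If $v(x)\le1-x$ on $[0,1]$, strict concavity makes this inequality strict for $x<1$. Then $0<p<1$, and we can define
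$$\phi(y)=\min\{u(y),u(|y-p|)\},\qquad\eta=\bar u-\bar\phi>0.$$
The function $\phi$ is concave. It bounds the part of the right-hand cap which is within distance $1$ of $E$.

\begin{defn}
A normalized norm is \textbf{admissible} if
\begin{gather}
0\le\zeta<\tfrac12\quad\text{and}\quad v(x)\le1-x\ \text{ on }[0,1],\tag{A1}\label{A1}\\
\norm{z-Z}<1\quad\text{for all }z\in Q,\tag{A2}\label{A2}\\
u(0)<\theta,\qquad\eta<\tau,\qquad\theta+\eta<1.\tag{A3}\label{A3}
\end{gather}
\end{defn}

A dilation of the axes always brings us to this situation, with one free parameter. This freedom will let us fit an integer number of rows into the square.

\begin{lem}\label{lem:pivot}
Let $\norm\cdot$ be strictly convex and unconditional. Up to exchanging the axes, there is a compact interval $J\subset(0,\infty)$ of positive length such that for each $b\in J$ there is $a>0$ for which the norm $(x,y)\mapsto\norm{(ax,by)}$ is normalized and admissible. The inequalities \eqref{A3} hold with a margin independent of $b$.
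\end{lem}

\begin{proof}
Write $\partial B$ in the first quadrant as $y=\beta(x)$, with $\beta$ concave and strictly decreasing. Let $(a_*,b_*)$ be the point of this arc maximizing $xy$, and $(a_0,b_0)$ the point whose radius cuts the quarter of a ball into equal areas. Either $a_0\le a_*$ or $b_0\le b_*$, so we may assume $a_0\le a_*$. We take $0<a\le a_0$ and $b=\beta(a)$.

The sector below the radius of $(a,b)$ is at least as large as the other one, which means that $\zeta\ge0$. The concave function $x\beta(x)$ is nondecreasing on $[0,a]$, so the left derivative of $\beta$ at $a$ is at least $-b/a$. Hence $\beta(ax)\le b+b(1-x)$ for $x\in[0,1]$, that is, $v(x)\le1-x$.

The remaining conditions are strict inequalities between quantities depending continuously on $a$. It suffices to check them for $a=a_0$, where $\zeta=0$ and $\bar u=\bar v$. From $v\le\min\{1-p,1-x\}$ we get $\bar v\le(1-p^2)/2$, and so
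\begin{equation}\label{eq:slack}
\tau=1-\theta=\tfrac12-\bar v\ge p^2/2.
\end{equation}
Since $u$ is concave and decreasing, $\bar u\ge yu(y)+(1-y)u(y)/2$, whence
$$u(y)\le\frac{2\bar u}{1+y}<\frac1{1+y}.$$
In particular $u(0)\le2\bar u<\frac12+\bar u=\theta$. The functions $u$ and $\phi$ differ only for $y<p/2$. There, concavity and $u(1)=0$ give
$$u(y)-u(p-y)\le\frac{p-2y}{1-y}\,u(y)\le\frac{p-2y}{1-y^2}\le\frac43(p-2y).$$
Thus $\eta\le p^2/3$, which together with \eqref{eq:slack} proves \eqref{A3}. Finally $Q\subset[0,2]^2$, so every point of $Q$ is within distance $1$ of both $O$ and $P$. As $Z$ is their midpoint, strict convexity gives \eqref{A2}.
\end{proof}

\subsection{The sweep}

We now fix an admissible norm. The next inequality says that a front shaped like $\phi$ may be followed by one shaped like $\phi$ upside down.

\begin{lem}\label{lem:flip}
For all $y,y'\in[0,1]$ we have $\phi(1-y')-\phi(y)\le u(|y-y'|)$.
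\end{lem}

\begin{proof}
The function $y\mapsto\phi(y)+u(|y-y'|)$ is concave, so we need only consider $y=1$ and $y=0$. The first case follows from $\phi\le u$. In the second, with $r=1-y'$, we need $\phi(r)\le u(p)+u(1-r)$. If $r\ge p$, then $\phi(r)\le u(r)\le u(p)$. If $r\le p$, then $\phi(r)\le u(p-r)$, and concavity gives $u(p-r)-u(p)\le u(1-r)-u(1)$.
\end{proof}

\begin{prop}\label{prop:sweep}
There is $\ell_1$, depending only on the margins in \eqref{A3}, such that for every real $\ell\ge\ell_1$ and every integer $n\ge1$, the rectangle $R=[0,\ell]\times[0,n]$ has an affine sweep $\Gamma$ with $\omega_\theta(\Gamma)\le1$.
\end{prop}

\begin{proof}
We first describe a U-turn around $P$, joining the rows $0\le y\le1$ and $1\le y\le2$ along the wall $x=0$ (see Figure \ref{fig:turn}). It is symmetric about the line $y=1$, and a prime on a capital letter denotes the reflection in this line. The broken line $OZP$ is both a graph $x=g(y)$ and a graph $y=h(x)$, with $\bar g=\frac12+\zeta$, $\bar h=\frac12-\zeta$ and $h(x)\le x$.

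\smallskip
\emph{The middle of the turn.} The region $V=\{0\le x\le1,\ h(x)\le y\le2-h(x)\}$ is swept by graphs $y=Y_r(x)$, $0\le r\le\theta+\tau$. They interpolate linearly in $r$ between
$$Y_0=h,\qquad Y_\tau=1-v,\qquad Y_\theta=1+v,\qquad Y_{\theta+\tau}=2-h.$$
These functions are in increasing order by \eqref{A1}, and $\bar Y_r=\bar h+r$. Thus area is covered at unit rate. Let $V_r$ be the region between $Y_0$ and $Y_r$.

\smallskip
\emph{The arms.} The lower arm is swept by graphs $x=X_s(y)$, $0\le y\le1$, where the time $s$ is counted away from the corner $O$. Choose an integer $N$ with $1/N<\min\{\theta-u(0),1-\theta\}$. We interpolate linearly in $s$ between
$$X_0=g,\qquad X_{\theta-\eta}=1+\phi,\qquad X_\theta=1+u,$$
$$X_{k\theta}=1+\bar u+(k-1)\theta+\lambda_k(\phi_k-\bar\phi)\qquad(2\le k\le N+2).$$
Here $\lambda_k=1-(k-2)/N$, and $\phi_k(y)$ is $\phi(y)$ for odd $k$ and $\phi(1-y)$ for even $k$. Again $\bar X_s=\bar g+s$. Since $X_{2\theta}(y)=1+\theta+\eta+\phi(1-y)$ and $u(0)<\theta$, the first four fronts are in increasing order. Lemma \ref{lem:flip} and $\theta+\eta<1$ give
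\begin{equation}\label{eq:first}
X_{2\theta}(y')-X_{\theta-\eta}(y)<1+u(|y-y'|).
\end{equation}
For $2\le k\le N+1$ we have
$$X_{(k+1)\theta}(y')-X_{k\theta}(y)=\theta+\lambda_{k+1}\big(\phi_{k+1}(y')-\phi_k(y)\big)-\frac{\phi_k(y)-\bar\phi}N.$$
We use $0\le\phi\le u(0)<1$, the choice of $N$, and Lemma \ref{lem:flip} (at $1-y,1-y'$ if $k$ is even), and obtain
\begin{equation}\label{eq:next}
0<X_{(k+1)\theta}(y')-X_{k\theta}(y)<1+u(|y-y'|).
\end{equation}
So all the fronts are in increasing order. The last one is a vertical segment $x=\ell_0$, with $\ell_0\le N+3$. Let $H_s$ be the region between $X_0$ and $X_s$.

\smallskip
\emph{The whole rectangle.} The turn sweeps $[0,\ell_0]\times[0,2]$: it runs along the lower arm towards $O$, then through $V$, then along the reflected arm. Let $\ell\ge\ell_1=2N+7$. We join consecutive rows of $R$ by translated or reflected copies of the turn, alternately on the right and on the left. What remains of each row is a rectangle of length at least $1>\theta$, which we sweep with a vertical segment at unit speed. This defines $\Gamma$.

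\smallskip
\emph{The estimate.} We record four facts.

(a) $H_\theta\cup V_\theta=Q$, and every point of $Q$ is within distance $1$ of $O$, $Z$ and $P$. For $Z$ this is \eqref{A2}, and for $P$ it follows from $Q\subset[0,2]^2$.

(b) Every point of $H_{\theta-\eta}$ is within distance $1$ of every point of $V_\tau$. Indeed, $1-v$ is convex, so $V_\tau$ lies in the convex hull of $O,Z,P,E$. The first three vertices are covered by (a), and $E$ by \eqref{eq:ball} and the definition of $\phi$.

(c) Every point of the front $Y_\tau$ is within distance $1$ of every point of $V$. Indeed, this front lies in $Q\cap Q'$ and $V$ lies in the convex hull of $O,Z,P,Z',O'$, so (a) and its reflection apply.

(d) $H_\theta$ has diameter at most $1$. The region between $X_{\theta-\eta}$ and $X_{2\theta}$, the regions between $X_{k\theta}$ and $X_{(k+1)\theta}$ for $k\ge2$, and the rectangle $[0,\theta]\times[0,1]$ have diameter less than $1$. Indeed, by \eqref{eq:ball}, a region $\{F(y)\le x\le G(y)\}$ has diameter at most $1$ if $G(y')-F(y)\le1+u(|y-y'|)$ for all $y,y'$, and likewise with strict inequalities. We apply this using (a), \eqref{eq:first}, \eqref{eq:next} and $\theta<1$.

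By Lemma \ref{lem:slide} it is enough to compare each break front with its \textbf{window}, the region swept at most $\theta$ before or after it.
\begin{itemize}
\item The window of $X_0$, which is the broken line $OZP$, is $Q$. We use (a).
\item The window of $Y_\tau$ is $V\cup H_{\theta-\tau}$. We use (c) and, since $\eta<\tau$, (b).
\item The window of $X_{\theta-\eta}$ is contained in the union of $V_\eta\subset V_\tau$, of $H_\theta$, and of the region between $X_{\theta-\eta}$ and $X_{2\theta}$. We use (b) and (d).
\item For the fronts $X_{k\theta}$ with $k\ge1$, and for the initial and final fronts, we use (d) on each side.
\end{itemize}
All other break fronts are images of these under translations and reflections in lines parallel to the axes, which preserve distances.
\end{proof}

\begin{figure}[ht]
\begin{tikzpicture}[scale=2.3]
\fill[gray!20] (0,0)--(1.4142,0) arc (0:90:1.4142)--cycle;
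\draw[thick] (2.6,0)--(0,0)--(0,2)--(2.6,2);
\draw[thick] (1,1)--(2.6,1);
\draw[red] (0,0)--(1,1)--(0,2);
\draw[red] (1.4142,0) arc (0:90:1.4142);
\draw[red] (1.4142,2) arc (0:-90:1.4142);
\draw[red,domain=0:0.293] plot ({sqrt(2-(0.586-\x)*(0.586-\x))},{\x});
\draw[red,domain=0:0.293] plot ({sqrt(2-(0.586-\x)*(0.586-\x))},{2-\x});
\draw[red,domain=0:0.707] plot ({0.804+sqrt(2-(1-\x)*(1-\x))},{\x});
\draw[red,domain=0:0.707] plot ({0.804+sqrt(2-(1-\x)*(1-\x))},{2-\x});
\draw[red,domain=0.707:1] plot ({0.804+sqrt(2-(\x-0.414)*(\x-0.414))},{\x});
\draw[red,domain=0.707:1] plot ({0.804+sqrt(2-(\x-0.414)*(\x-0.414))},{2-\x});
\node[left] at (0,0) {$O$};
\node[left] at (0,2) {$O'$};
\node[left] at (0,0.586) {$E$};
\node[above] at (1,1.04) {$P$};
\fill (0.5,0.5) circle (0.015);
\node[below right] at (0.5,0.5) {$Z$};
\node at (0.22,0.72) {$Y_\tau$};
\node at (0.22,1.28) {$Y_\theta$};
\node[below] at (1.15,0) {$X_{\theta-\eta}$};
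\node[below] at (1.5,0) {$X_\theta$};
\node[below] at (1.87,0) {$X_{2\theta}$};
\draw[->] (2.6,0.5)--(2.3,0.5);
\draw[->] (2.3,1.5)--(2.6,1.5);
\end{tikzpicture}
\caption{The first break fronts of the turn, for the Euclidean norm and $\zeta=0$. The shaded quarter of a ball $Q$ is swept during a single interval of length $2\theta$, and so is $Q'$.}\label{fig:turn}
\end{figure}

\subsection{The proof of the theorem}

The approximation \eqref{eq:approx} does not provide a minimizer. To get one, we show that the constraints are active only on a negligible set.

\begin{lem}\label{lem:strict}
In the sweep of Proposition \ref{prop:sweep}, almost every $z\in R$ has the following property: if $z'\in\Gamma_{t'}$ and $|t'-\mathsf t(z)|\le\theta$, then $\norm{z-z'}<1$.
\end{lem}

\begin{proof}
Call \textbf{core} of a row the part of its sweep which excludes the times $s<\theta-\eta$ of its arms. By (d) and the argument of Lemma \ref{lem:slide}, two points of a core whose times differ by at most $\theta$ are at distance less than $1$.

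Discarding a negligible set, we assume that $z$ is neither on $\partial R$ nor on a break front, and that $t=\mathsf t(z)$ is not at distance exactly $\theta$ from a break time. The velocity $\partial_t\Phi_i$ at $z$ is then nonzero, for otherwise $z$ would lie on a break front. Suppose that $\norm{z-z'}=1$. By strict convexity, the norm has no interior local maximum along a nonconstant affine path. Varying $t$ alone therefore rules out $|t-t'|<\theta$. So $|t-t'|=\theta$, and $t'$ is not a break time. Sliding the pair now shows that $z$ and $z'$ have the same velocity, so that their distance remains $1$ as they slide. Velocities are horizontal in the rows and vertical in the copies of $V$.

If the common velocity is horizontal, the two points are in the same row, since crossing $V$ takes more time than $\theta$. They are not both in the core. Hence they have times $s$ and $s+\theta$ in some arm, with $0<s<\theta-\eta$. We can slide them until $s=\theta-\eta$ without meeting a break time earlier. They are then both in the core, a contradiction.

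If it is vertical, the points have times $r$ and $r+\theta$ in a copy of $V$, with $0<r<\tau$. By symmetry we may assume that $z$ is the earlier one. Sliding to $r=0$ brings $z$ to a point of the broken line $OZP$ at distance $1$ from a point of $Q$. By (a), \eqref{A2} and convexity, this point is $O$ or $P$. As $z$ has kept its abscissa, $z\in\partial R$ or $z=P$. Both were excluded.
\end{proof}

We shall use the measure-theoretic marriage theorem of Bollob\'as and Varopoulos \cite{BV}, in its countable form (see also \cite{KS}). It reads as follows. \emph{Let $(I_i)$ be countably many measurable subsets of a bounded interval, and let $m_i\ge0$ satisfy $|\bigcup_{i\in F}I_i|\ge\sum_{i\in F}m_i$ for every finite $F$. Then there are pairwise disjoint measurable sets $J_i\subset I_i$ with $|J_i|=m_i$.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume first that the norm is strictly convex, and set $K=\sqrt{8\delta/|B|}$. For small $\delta$, Proposition \ref{prop:lower} shows that no plan costs less than $K$. We have to find a map of cost at most $K$.

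Let $J$ be given by Lemma \ref{lem:pivot}. If $\delta$ is small enough, there is an integer $n$ with $b=1/(nK)\in J$, and the corresponding $a$ satisfies $\ell=1/(aK)\ge\ell_1$. The map $(x,y)\mapsto(Kax,Kby)$ sends $R=[0,\ell]\times[0,n]$, equipped with the admissible norm of that lemma, onto the unit square. It multiplies distances by $K$ and areas by $K^2ab$, so it turns $\theta=|B|/(8ab)$ into $\delta$. It is thus enough to find a measure-preserving $T:[0,|R|]\to R$ with $\omega_\theta(T)\le1$ for the admissible norm.

Take the sweep of Proposition \ref{prop:sweep} and define the measurable function
$$\rho(z)=\min\Big\{1,\ \inf\big\{|\mathsf t(z)-t'|-\theta\ :\ z'\in\Gamma_{t'},\ \norm{z-z'}\ge1\big\}\Big\}.$$
By Lemma \ref{lem:strict} and compactness, $\rho>0$ almost everywhere. So, up to a negligible set, we can split $R$ into countably many Borel sets $R_i$ of positive measure, and choose intervals $I_i\subset[0,|R|]$, such that
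$$\mathsf t(R_i)\subset I_i,\qquad|I_i|\le\rho(z)/2\quad\text{for all }z\in R_i.$$
Since $\mathsf t$ preserves the measure, the marriage condition holds with $m_i=|R_i|$. We obtain disjoint Borel sets $J_i\subset I_i$ with $|J_i|=|R_i|$, whose union has full measure. On $J_i$, let $T$ be any measure-preserving Borel map into $R_i$.

Let $t,t'\in\bigcup_iJ_i$ have images $z,z'$ with $\norm{z-z'}>1$. Then
$$|t-t'|\ge|\mathsf t(z)-\mathsf t(z')|-\frac{\rho(z)+\rho(z')}2\ge\theta+\max\{\rho(z),\rho(z')\}-\frac{\rho(z)+\rho(z')}2\ge\theta.$$
The implication $|t-t'|<\theta\Rightarrow\norm{z-z'}\le1$ thus holds on the graph of $T$, and it passes to the closure of this graph. For the remaining times $t$, we let $T(t)$ be the lexicographically least $z$ such that $(t,z)$ belongs to this closure. The map $T$ is then Borel, defined everywhere, and $\omega_\theta(T)\le1$.

For a general unconditional norm, we apply this result to the larger, strictly convex norms $(\norm z^2+\ve|z|^2)^{1/2}$. The areas of their unit balls tend to $|B|$ as $\ve\to0$, so $\limsup K_\delta^2/\delta\le8/|B|$. Proposition \ref{prop:lower} gives the converse bound.
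\end{proof}

\section{A counter-example on the torus}

On the flat torus $\R^2/\Z^2$, with the Euclidean distance, there is no corner and no need to turn. A straight row of width $w$, swept by a perpendicular segment, gives a squared oscillation $w^2+\delta^2/w^2$, whose least value is $2\delta$. One could expect $2$ to be the sharp constant. This is false: undulating rows do better.

\begin{prop}
When the target is the Euclidean torus, $\limsup_{\delta\to0}K_\delta^2/\delta<2$.
\end{prop}

\begin{proof}
Let $k=5\pi/2$ and $0<\ve<1/k$. The shear $\Psi(x,y)=(x,y+\ve\cos kx)$ preserves areas and commutes with the translations by $(4,0)$ and $(0,1)$. Consider the fronts
$$\Phi(t,y)=\Psi\big(t+\ve(2y-1)\sin kt,\ y\big),\qquad t\in\R,\ y\in[0,1].$$
They cover the strip $\Psi(\R\times[0,1])$ once, at unit rate, because $2y-1$ has zero mean.

As $\ve\to0$, the function $(s,y,y')\mapsto|\Phi(t+s,y')-\Phi(t,y)|^2$ tends to $s^2+(y-y')^2$ in $C^1([0,1]^3)$, uniformly in $t$. For small $\ve$ its maximum is therefore attained with $s=1$ and $\{y,y'\}=\{0,1\}$. With $C=\cos kt$ and $S=\sin kt$ we have, up to $O(\ve^3)$,
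$$\Phi(t,1)=(t+\ve S,\ 1+\ve C-k\ve^2S^2),\qquad\Phi(t,0)=(t-\ve S,\ \ve C+k\ve^2S^2).$$
Replacing $t$ by $t+1$ changes $(C,S)$ into $(-S,C)$. The two squared distances to be considered are thus
$$\big(1\pm\ve(C+S)\big)^2+\big(1\mp\ve(C+S)-k\ve^2\big)^2+O(\ve^3)=2+2\ve^2\big((C+S)^2-k\big)+O(\ve^3).$$
Since $(C+S)^2\le2<k$, we can fix $\ve$ so that both are at most some $c<2$, for all $t$.

The region swept during $[0,16n^2]$ is a fundamental domain for the lattice generated by $(4n,1)$ and $(0,4n)$. The linear map sending these vectors to the canonical basis has norm $(1+o(1))/(4n)$. The argument of \eqref{eq:approx} then gives $K_{\delta_n}^2\le(c+o(1))\delta_n$ for $\delta_n=1/(16n^2)$. We conclude by monotonicity, since $\delta_n/\delta_{n+1}\to1$.
\end{proof}

We do not know the sharp constant on the torus. The isodiametric inequality shows that it is at least $4/\pi$.

\section{Some extensions}

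We have worked with Borel maps into a square, which is the natural setting for transport. We now explain how the result carries over to the objects usually considered in the study of locality.

\subsection{Continuous curves}

In Theorem \ref{thm:main}, the exact value and the limit are unchanged if the infimum is restricted to continuous maps. We do not claim that it is then attained.

It suffices to choose continuous maps in the proof of \eqref{eq:approx}, for the sweep of Proposition \ref{prop:sweep} and a subdivision containing the break times. Up to a symmetry, the region swept during one small interval is
$$\{0\le y\le1,\ X(y)\le x\le X(y)+w(y)\},$$
where $y=0$ is the outer side of the turn, $X$ and $w$ are continuous, and $\{w>0\}$ is an interval containing $0$. For $\beta\in[0,1]$, define $y(\beta)$ in the closure of this interval by $\int_0^{y(\beta)}w=\beta\bar w$. The continuous map
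$$(\alpha,\beta)\mapsto\big(X(y(\beta))+\alpha w(y(\beta)),\ y(\beta)\big)$$
sends the uniform measure of the unit square to that of the region. We compose it with Hilbert's curve, which preserves the measure and goes from $(0,0)$ to $(1,0)$ (see \cite{Sag}). Consecutive pieces then join up along the outer side of the turn. Once in the rectangular part of each row we change sides, by using Peano's curve from $(0,0)$ to $(1,1)$.

\subsection{Orderings of a grid}

Fix an unconditional norm in the plane. Let $D(n,k)$ be the least value of $\max_{|i-j|\le k}\norm{z_i-z_j}$ over all enumerations $z_1,\dots,z_{n^2}$ of $\{1,\dots,n\}^2$. Then
$$D(n,k)\sim\sqrt{8k/|B|}\qquad\text{as }k\to\infty,\ k/n^2\to0.$$
To see this, cut the segment into $n^2$ equal half-open intervals and the square into $n^2$ equal squares. An enumeration yields a transport map sending each interval to a small square, so $nK_{k/n^2}\le D(n,k)+\norm{(1,1)}$. Conversely, given a transport map, Hall's marriage theorem matches the intervals bijectively with small squares met by their images. Hence $D(n,k)\le nK_{(k+1)/n^2}+\norm{(1,1)}$, and Theorem \ref{thm:main} applies.

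\subsection{Cubes of higher dimension}

For the $\ell^\infty$ norm the corners remain the only obstruction in every dimension $m\ge2$: we have $K_\delta^m=2\delta$ whenever $\delta=1/(2n^m)$, and so $K_\delta^m/\delta\to2$.

The lower bound is Proposition \ref{prop:lower}. For the upper bound, order the unit cubes of $[0,n]^m$ so that consecutive ones share a face. A cube which is entered and left through opposite faces is swept by parallel faces, and so are the first and last cubes. In any other cube we may assume that the two faces are $x_1=0$ and $x_2=0$. We then use as a front the product of $[0,1]^{m-2}$ with the segment joining $(0,0)$ to a point which moves at constant speed from $(0,1)$ to $(1,1)$ and then to $(1,0)$.

This is an affine sweep, with the multiples of $1/2$ as break times. Each half of the window of a break front, for $\theta=1/2$, lies in a unit cube which also contains the front. Lemma \ref{lem:slide} gives $\omega_{1/2}(\Gamma)\le1$, and we conclude by scaling and \eqref{eq:approx}.

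For the Euclidean norm and $m\ge3$, we do not know the sharp constant.

\end{document}
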